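# The max-ratio threshold in multivariate rank distance correlation screening: null scores leave no large gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening by multivariate rank distance correlation (MrDc) can be completed by cutting the sorted scores where the ratio of two consecutive scores is largest. This rule presumes that irrelevant predictors do not create large ratios of their own. We prove that they do not. Suppose that the predictors have fixed dimension $d$, the response is absolutely continuous with fixed dimension $q$, and the rank grids are non-clustering, as Sobol' grids are. Put $m=\max(d,q)$. For any collection of predictors that is jointly independent of the response, the largest consecutive ratio exceeds $r$ with probability at most $C\exp(-cr^{m/(m+1)})$, once the sample size $n$ exceeds a constant. The bound involves neither the number of predictors nor their dependence on each other, and the power $m/(m+1)$ is optimal. We also find the order of the smallest possible score, and of the lower null quantiles down to probability $e^{-cn}$. Consequently, with Sobol' grids, the rule consistently separates a fixed set of relevant absolutely continuous predictors from $e^{o(n)}$ such null predictors.

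## 1. Introduction

Sure independence screening [8] handles a very large number $p$ of predictors by sorting them according to a marginal score. Li et al. [16] took distance correlation as the score. Zhao and Fu [24] replaced it by the multivariate rank distance correlation of Deb and Sen [6] (see also [22]), which needs no moments. They called the resulting procedure MrDc-SIS.

A sorted list still has to be cut. Available thresholds use auxiliary variables [25] or control the false discovery rate [3, 17]. For their ovarian cancer data, Zhao and Fu used the simpler max-ratio criterion of Huang et al. [11], which selected 8 of 13,491 genes. Its rationale is that the ratio of the last relevant score to the first irrelevant one diverges. However, this ratio must beat $p-2$ others, nearly all of which have the form $0/0$ in the limit. The same difficulty arises for eigenvalue-ratio estimators, where it is handled by limiting the search range [1, 14] or by adding a ridge [23].

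In this article we ask how large a gap the irrelevant predictors can produce. A union bound gives an answer that grows with $p$. The usual theory of order statistics needs weak dependence, which genomic predictors do not have. We are not aware of an earlier bound that avoids both restrictions.

We work in fixed dimensions with non-clustering grids, and we call a collection of predictors *null* if it is jointly independent of the response. The results are as follows. 1) The largest ratio of consecutive null scores is bounded in probability, uniformly over their number and joint distribution. For large $n$, up to constants in the exponent, the worst tail is already attained by two independent predictors. 2) Ratios bounded away from one are unlikely at either extreme of the null list. 3) The null lower tail of MrDc is determined up to constants down to exponentially small probabilities, and so is the minimum over all permutations. 4) The max-ratio rule, with no ridge and no limit on its search range, is consistent for a fixed set of relevant predictors when $\log p=o(n)$. For scalar variables we also allow weak signals.

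The closest work on 3) concerns its two extremes. Small-ball probabilities for Gaussian limits of this tensor-product type were found by Csáki [4] and Karol' et al. [12]. They give no finite-sample information at probabilities such as $1/p$. The minimum is an analogue of the discrepancy theorems of Roth [21] and Davenport [5], and has their order when $d=q=1$. Our proofs borrow Fourier positivity from discrepancy theory [2], the characteristic-function method for anti-concentration [9], and recursive halving as in kernel thinning [7]. Lemma 1 is a form of Doob's maximal inequality, used in the manner of Rota [20].

Section 2 gives the setting and the theorems, Section 3 two examples, and Section 4 a discussion. All proofs are in the Appendix.

## 2. Methods

### 2.1. Multivariate rank distance correlation

Fix grids $\mathcal X\subset[0,1]^d$ and $\mathcal Y\subset[0,1]^q$, each of $n$ distinct points. The ranks $\hat R(Y_i)$ of the responses $Y_1,\dots,Y_n$ are given by the bijection onto $\mathcal Y$ that minimizes $\sum_i|Y_i-\hat R(Y_i)|^2$. The observations $X_{j1},\dots,X_{jn}$ of predictor $j$ are ranked on $\mathcal X$ in the same way. Any ties are resolved without using the responses. Put

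$$
\mu^+=\sum_{i=1}^n\delta_{(\hat R(X_{ji}),\hat R(Y_i))},\qquad \mu^-=\frac1n\sum_{x\in\mathcal X,\,y\in\mathcal Y}\delta_{(x,y)},\qquad \mu=\mu^+-\mu^-.
$$

The squared rank distance covariance and the MrDc-SIS score are

$$
\hat V(X_j,Y)=\frac1{n^2}\iint|x-x'|\,|y-y'|\,d\mu(x,y)\,d\mu(x',y'),\qquad
\hat\omega_j=\frac{\hat V(X_j,Y)}{\{\hat V(X_j,X_j)\hat V(Y,Y)\}^{1/2}}.
$$

The population score $\omega_j$ is the squared distance correlation between the optimal transport images of $X_j$ and $Y$ in the uniformly distributed unit cubes.

### 2.2. The choice of a threshold

Sort the scores as $\hat\omega_{(1)}\ge\dots\ge\hat\omega_{(p)}$. The max-ratio rule selects the set $\hat{\mathcal D}$ of the first $\hat s$ predictors, where

$$
\hat s=\operatorname*{argmax}_{1\le j<p}\ \hat\omega_{(j)}/\hat\omega_{(j+1)}.
$$

For a nonempty index set $\mathcal A$, sort only the scores with indices in $\mathcal A$, and let $\Gamma_{\mathcal A}$ be their largest consecutive ratio. Set $\Gamma_{\mathcal A}=1$ if $|\mathcal A|=1$.

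### 2.3. Theoretical properties

**Condition 1** (Non-clustering grids). Every ball of radius $s>0$ contains at most $K(1+ns^d)$ points of $\mathcal X$. The same holds for $\mathcal Y$, with $q$ in place of $d$.

**Condition 2** (Null predictors). The responses are i.i.d. and absolutely continuous. For a nonempty set $\mathcal I$, the array $(X_{ji}:j\in\mathcal I,\ i\le n)$ is independent of $(Y_1,\dots,Y_n)$.

**Remark 1.** The *standard grids* of [24] are $\{i/n\}$ in dimension one and the first $n$ Sobol' points otherwise. They satisfy Condition 1, because the first $n$ Sobol' points lie in a digital net of fewer than $2n$ points whose quality parameter depends only on the dimension [18]. Condition 2 allows the null predictors to be discrete, heavy-tailed and arbitrarily dependent on each other. It differs from the definition of inactivity in [24], which uses conditional independence.

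Let $m=\max(d,q)$. Let $\iota=1$ if $d=q$ and $\iota=0$ otherwise, and define

$$
\psi(r)=r^{m/(m+1)}(\log r)^{\iota},\qquad \epsilon(t)=t^{-1/m}(\log t)^{\iota(1+1/m)}.
$$

All the theorems assume Conditions 1 and 2 and $n\ge n_0$. The positive constants $c$, $C$ and $n_0$ depend only on $(d,q,K)$.

**Theorem 1** (Largest null ratio).

(a) *For all $r\ge2$,*
$$
\Pr(\Gamma_{\mathcal I}\ge r)\le C\exp(-cr^{m/(m+1)}).\tag{1}
$$

(b) *For every $r\ge2$ there is $n_1=n_1(r,d,q,K)$ such that $\Pr(\Gamma_{\mathcal I}\ge r)\le Ce^{-c\psi(r)}$ for $n\ge n_1$. If $\mathcal I$ consists of two independent predictors with i.i.d. absolutely continuous observations, then also $\Pr(\Gamma_{\mathcal I}\ge r)\ge e^{-C\psi(r)}$ for $n\ge n_1$.*

Inequality (1) is an error bound with no correction for multiplicity. Outside an event of that probability, no ratio of size at least $r$ in the full list has null predictors on both sides of it. Thus a cut at such a ratio selects no null predictor, provided that it selects fewer than $|\mathcal I|$ predictors.

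**Theorem 2** (Location of gaps). *Let $0<\eta,\delta\le1$. The probability that some two consecutive null scores have ratio at least $1+\eta$, with the larger one outside $[\delta/n,\,1/(\delta n)]$, is at most $C_\eta\sqrt\delta$. Here $C_\eta$ depends only on $(\eta,d,q,K)$.*

*If, in addition, the grids are standard and the null predictors are mutually independent with i.i.d. absolutely continuous observations, then $\Gamma_{\mathcal I}\to1$ in probability as $n\to\infty$ and $|\mathcal I|\to\infty$, at any relative rate.*

**Theorem 3** (Smallest scores).

(a) *The minimum of $n\hat\omega_j$ over all pairings of the two grids lies between $cn^{-1/m}(\log n)^\iota$ and $Cn^{-1/m}(\log n)^\iota$.*

(b) *For $j\in\mathcal I$ and $2\le t\le cn$,*
$$
\Pr\{n\hat\omega_j\le c\,\epsilon(t)\}\le e^{-t}\le\Pr\{n\hat\omega_j\le C\epsilon(t)\}.
$$

In particular no score vanishes, so all the ratios are well defined.

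Now suppose that $\mathcal D=\{1,\dots,p\}\setminus\mathcal I$ is nonempty, and put $\rho=\min_{\mathcal D}\hat\omega_j/\max_{\mathcal I}\hat\omega_j$.

**Theorem 4** (Selection consistency). *For all $r\ge2$,*
$$
\Pr(\hat{\mathcal D}\ne\mathcal D)\le\Pr\{\rho\le\max(r,\Gamma_{\mathcal D})\}+C\exp(-cr^{m/(m+1)}).\tag{2}
$$
*Suppose further that the grids are standard, the observations are i.i.d., and each predictor in $\mathcal D$ is absolutely continuous and not independent of $Y$. Then $\Pr(\hat{\mathcal D}=\mathcal D)\to1$ in each of the following cases.*

(a) *The set $\mathcal D$ and the laws of $(X_j,Y)$, $j\in\mathcal D$, do not vary with $n$, and $\log p=o(n)$.*

(b) *$d=q=1$ and $n\omega_{\min}^2/(\omega_{\max}\log p)\to\infty$, where $\omega_{\min}$ and $\omega_{\max}$ are the extreme population scores in $\mathcal D$. Here $\mathcal D$ and the laws may vary with $n$.*

**Remark 2.** No threshold on the scores can recover $\mathcal D$ unless $\rho>1$. The term $\Gamma_{\mathcal D}$ in (2) reflects the possibility of cutting between a strong and a weak relevant predictor. If one cuts at the *last* ratio that is at least $r$, Theorem 1 gives (2) with $\Pr(\rho<r)$ as the first term.

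## 3. Examples

**Example 1** (Kendall's $\tau$). Theorem 1 does not hold for every distribution-free score. Take $d=q=1$ and sort by $|\hat\tau_j|$, as in [15], with $n$ divisible by 4. The number of inversions of a uniform permutation is symmetric and unimodal, with variance $O(n^3)$. Hence a null score is exactly zero with probability at least $cn^{-3/2}$. Suppose that the null predictors are independent and continuous and that $|\mathcal I|/n^{3/2}\to\infty$. Then, with probability tending to one, some null scores vanish and others do not. The largest ratio is infinite and occurs inside the null list.

**Example 2** (The dimensions of the ovarian cancer data). In [24], $d=2$ and $q=5$. For these dimensions the tail in Theorem 1 has exponent of order $r^{5/6}$, and the smallest possible score has order $n^{-6/5}$. If $p\to\infty$ and $\log p=o(n)$, the smallest of $p$ independent null scores has order $n^{-1}(\log p)^{-1/5}$.

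## 4. Discussion

The mechanism behind Theorem 1 is that all null scores are functions of one random permutation. If a score lies at the edge of a gap, a suitable partial shuffle of the response ranks moves it into the gap with high probability. The shuffle preserves the null distribution, so the gap must have been unlikely. The argument follows a single score and ignores the others, which is why $p$ never appears.

The constants have not been optimized, so (1) is not offered as a numerical $p$-value. Joint independence is used in the proof. If each null predictor is only individually independent of $Y$, a union bound with Theorem 3 and (6) below keeps every null score within a factor $O_P(\log p)$ of any fixed one. This gives $\Gamma_{\mathcal I}=O_P(\log p)$, and we do not know whether that is sharp. Finally, when $d=q$, Theorem 3 leaves a factor $(\log n)^{1/d}$ undetermined for quantiles at probabilities below $e^{-cn}$.

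## Appendix

In proving upper bounds on gap probabilities we condition on the null predictors. The bijection $\sigma:i\mapsto\hat R(Y_i)$ remains uniform [6, Proposition 2.2], and events are sets of bijections. A *dyadic* number is an integer power of 2.

Send $x$ to the function $(e,u)\mapsto1\{\langle x,e\rangle>u\}$ in $L^2(S^{d-1}\times[-\sqrt d,\sqrt d])$. After scaling and centering, this gives a map $\Phi$ into a Hilbert space with

$$
\|\Phi(x)-\Phi(x')\|^2=|x-x'|,\qquad\sum_{x\in\mathcal X}\Phi(x)=0.
$$

Define $\Psi$ for $\mathcal Y$ likewise. For a given predictor, let $x(y)$ be its rank in the observation whose response has rank $y$, and put

$$
T=\sum_{y\in\mathcal Y}\Phi(x(y))\otimes\Psi(y),\qquad W=\|T\|^2/n\le Cn.
$$

Both marginals of $\mu$ vanish, so $\hat V(X_j,Y)=4W/n$.

By Condition 1, each grid has a centered coordinate, say $\xi$ on $\mathcal X$ and $\zeta$ on $\mathcal Y$, with variance at least $c$. Integrating against a coordinate of $e$ shows that these are bounded linear functionals of $\Phi$ and $\Psi$. Hence

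$$
W\ge\frac cn\Big\{\sum_y\xi(x(y))\zeta(y)\Big\}^2.\tag{3}
$$

The same inequality for a grid paired with itself bounds the denominator of $\hat\omega_j$ from below. Thus $n\hat\omega_j=c_nW_j$, where $c\le c_n\le C$ and $c_n$ depends only on the grids. We work with the $W_j$ from now on.

Exchanging the response ranks $y$ and $y'$ adds to $T$ the vector

$$
v_{yy'}=-\{\Phi(x(y))-\Phi(x(y'))\}\otimes\{\Psi(y)-\Psi(y')\},\qquad\|v_{yy'}\|^2=|x(y)-x(y')|\,|y-y'|.\tag{4}
$$

The effects of disjoint exchanges add.

We use Pinelis's inequality [19, Theorem 3.5]. If a Hilbert-valued martingale starts at zero and has $k$ increments of norm at most $L$, then its final value $M_k$ satisfies

$$
\Pr(\|M_k\|\ge z)\le2\exp\{-z^2/(2kL^2)\}.\tag{5}
$$

For a null predictor $ET=0$. Revealing $\sigma$ one value at a time gives bounded increments by (4), so

$$
\Pr(W\ge w)\le2e^{-cw}.\tag{6}
$$

**Lemma 1.** *Let $(H_\theta)$ be a random nondecreasing family of groups of permutations of $\mathcal Y$. Given the family, let $\gamma_\theta$ be uniform on $H_\theta$. Suppose that every $\sigma$ in an event $G$ has an index $\theta(\sigma)$ with $\Pr(\gamma_{\theta(\sigma)}\sigma\in G)\le\delta$. Then $\Pr(G)\le4\delta$.*

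**Proof.** Only the finitely many indices $\theta(\sigma)$ matter. Fix the family, and call an orbit $H_\theta\sigma$ *thin* if at most a fraction $2\delta$ of it lies in $G$. Any two orbits are nested or disjoint, so the union $U$ of all thin orbits is a disjoint union of thin orbits. Hence $\Pr(G\cap U)\le2\delta$. By Markov's inequality, each fixed $\sigma\in G$ lies in $U$ with probability at least $1/2$ over the family. Averaging gives $\Pr(G)/2\le2\delta$. ∎

Let $g_s(z)=\exp(-|z|^2/s^2)$ and $\|\nu\|_{s,u}^2=\iint g_s(x-x')g_u(y-y')\,d\nu\,d\nu$. Condition 1 gives

$$
\sum_{x'\in\mathcal X}g_s(x-x')\le C(1+ns^d),\qquad\sum_{y'\in\mathcal Y}g_u(y-y')\le C(1+nu^q),\tag{7}
$$

and therefore $\|\mu^-\|_{s,u}^2\le C(1+ns^d)(1+nu^q)$.

**Lemma 2.** *For every pairing of the grids,*
$$
\|T\|^2\ge c\sum_{s,u\ \mathrm{dyadic}}su\,\|\mu\|_{s,u}^2,\tag{8}
$$
$$
W\ge cn^{-1/m}(\log n)^\iota.\tag{9}
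$$

**Proof.** We have $\sqrt\pi\,|z|=\int_0^\infty\{1-g_s(z)\}\,ds$. Since $\mu$ has zero marginals, $4\pi\|T\|^2=\iint\|\mu\|_{s,u}^2\,ds\,du$. Comparing Fourier transforms shows that $\|\mu\|_{s,u}^2\le2^{d+q}\|\mu\|_{s',u'}^2$ for $s'\in(s/2,s]$ and $u'\in(u/2,u]$. This proves (8).

The diagonal terms give $\|\mu^+\|_{s,u}^2\ge n$. Let $s_0$ be a small dyadic constant. If $s,u\le s_0$ and $s^du^q\le s_0/n$, then $\|\mu^-\|_{s,u}^2\le n/4$, so $\|\mu\|_{s,u}^2\ge n/4$. At least one such dyadic pair has $su\asymp n^{-1/m}$, and at least $c\log n$ do when $d=q$. Now (8) gives (9). ∎

We next define the *$k$-shuffle*, for $k\le n/2$. Order $\mathcal Y$ uniformly at random as $y_1,\dots,y_n$. Let $H_k$ be generated by the transpositions $(y_{2l-1},y_{2l})$, $l\le k$. A uniform element of $H_k$ performs each of them according to a fair coin. For a fixed starting pairing, let $T^{(k)}$ and $\mu^{(k)}$ denote $T$ and $\mu$ after the shuffle.

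**Lemma 3.** *There are constants $c_0,c_1,t_0>0$ such that, for every starting pairing,*
$$
\Pr\Big\{\Big\|T^{(k)}-\Big(1-\frac k{n-1}\Big)T\Big\|\ge z\Big\}\le2e^{-cz^2/k}\qquad(1\le k\le n/2),\tag{10}
$$
$$
\Pr\{\|T^{(k)}\|^2\le c_1k\,\epsilon(t)\}\le2e^{-ct}\qquad(t_0\le t\le k\le c_0n).\tag{11}
$$

**Proof.** The mean of (4) over distinct pairs is $-2T/(n-1)$, so $ET^{(k)}=\{1-k/(n-1)\}T$. Reveal $y_1,\dots,y_{2k}$ and then the coins. Exchanging two entries of the ordering changes at most two pairs, so the $3k$ martingale increments are bounded. Then (10) follows from (5). We prove (11) in three steps.

*Step 1: a kernel.* Fix a small dyadic $s_0$. If $d<q$, let $\mathcal S$ consist of one dyadic pair $(s_0,u)$ with $u\asymp t^{-1/q}$. The case $d>q$ is symmetric. If $d=q$, fix a dyadic $w\asymp(t/\log t)^{-1/d}$, and let $\mathcal S$ consist of all dyadic pairs with $su=w$ and $s,u\le s_0$. Then $|\mathcal S|\asymp\log t$. In every case all the scales are at most $s_0$ once $t_0$ is large. Put

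$$
\kappa\big((x,y),(x',y')\big)=\frac1{|\mathcal S|}\sum_{(s,u)\in\mathcal S}g_s(x-x')g_u(y-y'),\qquad\kappa[\nu]=\iint\kappa\,d\nu\,d\nu.
$$

By (8),

$$
\|T^{(k)}\|^2\ge c\,\epsilon(t)\,\kappa[\mu^{(k)}].\tag{12}
$$

Regard $\kappa$ as a positive operator on $L^2$ of the uniform law on $\mathcal X\times\mathcal Y$. Its squared Hilbert–Schmidt norm is at most $C/t$. For $d\ne q$ this is immediate from (7) and $t\le n$. For $d=q$, every scale has $d$th power at least $c/n$, so (7) gives the bound

$$
\frac C{|\mathcal S|^2}\sum_{\mathcal S\times\mathcal S}(s\wedge s')^d(u\wedge u')^d=\frac{Cw^d}{|\mathcal S|^2}\sum_{\mathcal S\times\mathcal S}\Big(\frac{s\wedge s'}{s\vee s'}\Big)^d\le\frac{Cw^d}{|\mathcal S|}\le\frac Ct.
$$

For a large constant $A$, write $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ is the spectral part with eigenvalues at most $A/t$. Then $\operatorname{tr}\kappa_2\le C/A$. Let $f_1$ and $f_2$ be independent centered Gaussian fields with covariances $\kappa_1$ and $\kappa_2$.

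*Step 2: the field $f_1$ oscillates.* For a function $f$ on $\mathcal X\times\mathcal Y$, put

$$
\Delta_{yy'}=f(x(y),y')+f(x(y'),y)-f(x(y),y)-f(x(y'),y').
$$

For independent uniform $z_1,\dots,z_4\in\mathcal Y$, put $\Lambda=\Delta_{z_1z_2}-\Delta_{z_2z_3}+\Delta_{z_3z_4}-\Delta_{z_4z_1}$. The terms $f(x(z_a),z_a)$ cancel. What remains is a signed sum of the values of $f$ at eight points, each uniform on $\mathcal X\times\mathcal Y$. Therefore $F(f)=E_z|\sin(\Lambda/2)|$ is 4-Lipschitz on $L^2$.

Any two of the eight points have independent first coordinates or independent second coordinates. By (7), the mean of $\kappa$ between them is at most $C(s_0+1/n)$, whereas $\kappa=1$ on the diagonal. For small $s_0$ and $f=f_1+f_2$, the Gaussian variable $\Lambda$ therefore has variance at least 1 for at least half of the quadruples. Since $|\sin|\ge\sin^2$,

$$
EF(f_1+f_2)\ge(1-e^{-1/2})/4>0.09.
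$$

For large $A$ this gives $EF(f_1)\ge0.09-4\sqrt{C/A}\ge0.08$. As a function of standard normal coordinates, $F(f_1)$ is $4\sqrt{A/t}$-Lipschitz. By Gaussian concentration, $F(f_1)\ge0.04$ except with probability $e^{-ct}$. On this event, subadditivity of $|\sin|$ and Jensen's inequality give, for $f=f_1$,

$$
n^{-2}\sum_{y,y'}\sin^2(\Delta_{yy'}/2)\ge10^{-4}.\tag{13}
$$

*Step 3: characteristic functions.* Fix $f_1$ satisfying (13), and let $M=\lceil\sqrt{k/t}\,\rceil$. An exchange adds $\Delta_{yy'}$ to $\int f_1\,d\mu$. Averaging $\exp(iM^{-1}\int f_1\,d\mu^{(k)})$ over its coin produces a factor of modulus

$$
|\cos(\Delta_{yy'}/2M)|\le1-\frac{\sin^2(\Delta_{yy'}/2)}{2M^2},
$$

where we used $|\sin Mx|\le M|\sin x|$. Earlier pairs exclude at most $4kn$ terms of (13). So if $c_0$ is small, the conditional mean of $\sin^2(\Delta/2)$ for each new pair is at least $c$. Consequently

$$
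\Big|E\exp\Big(\frac iM\int f_1\,d\mu^{(k)}\Big)\Big|\le(1-c/M^2)^k\le e^{-ct}.
$$

Averaging over $f_1$ gives $E\exp\{-\kappa_1[\mu^{(k)}]/(2M^2)\}\le2e^{-c_2t}$. Since $\kappa_1[\cdot]\le\kappa[\cdot]$ and $M^2\ge k/t$, Markov's inequality yields $\Pr(\kappa[\mu^{(k)}]\le c_2k)\le2e^{-c_2t/2}$. With (12) this proves (11). ∎

For $0<a<b$, define two events. Both require that no $W_j$, $j\in\mathcal I$, lies in $(a,b)$. The event $G^+(a,b)$ also requires that one of them lies in $[b,2b]$. The event $G^-(a,b)$ also requires that one of them is at most $a$.

**Lemma 4.** *If $0<\eta\le1$ and $a=b/(1+\eta)$, then*
$$
\Pr\{G^+(a,b)\}\le Ce^{-c\eta^2b},\qquad\Pr\{G^-(a,b)\}\le C\eta^{-2}\sqrt b.
$$

**Proof.** For the first bound we may assume $b\le Cn$. We may then assume that $n\eta$ is large, since otherwise the bound is trivial. Given $\sigma\in G^+(a,b)$, choose $j$ with $W_j\in[b,2b]$. The interval $(\sqrt a,\sqrt b)$ has half-length at least $\eta\sqrt b/8$, and its midpoint exceeds $0.6\sqrt{W_j}$. Hence some $k\le n/2$ puts $\{1-k/(n-1)\}\sqrt{W_j}$ within $\eta\sqrt b/16$ of the midpoint. By (10), the $k$-shuffle moves $W_j$ into $(a,b)$ except with probability $2e^{-c\eta^2b}$. Lemma 1 gives the bound.

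For the second bound, write $G=G^-(a,b)$. We may assume that $b$ is small and $G$ is nonempty, so that $b\ge cn^{-1/q}$ by (9). For each $\sigma\in G$, fix a null predictor with $W\le a$. We exchange only nearby response ranks.

*Step 1: a matching.* Take a dyadic $h\in[Ab,2Ab)$, with $A$ a large constant. Then $nh^q$ is large. Divide $[0,1]^q$ into cells of side $h$, and choose a uniformly random maximal matching of the grid points in each cell. Two distinct points of one cell are matched with probability at least $c/(nh^q)$. Let $v_l$ be the vectors (4) of the matched pairs, and let $V=\sum_l\|v_l\|^2\le Cnh$.

By Cauchy–Schwarz, at least $n^2h^q$ ordered pairs $(y,y')$ share a cell. Let $\alpha$ be a small dyadic constant. At most $Kn(1+n\alpha^qh^q)$ of these pairs have $|y-y'|\le\alpha h$. By (7) and (8), the number with $|x(y)-x(y')|\le\alpha$ is at most

$$
C\|\mu^+\|_{\alpha,h}^2\le\frac{Cnb}{\alpha h}+C(1+n\alpha^d)nh^q.
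$$

Choose $\alpha$ small, and then $A$ and $n_0$ large. The two counts then total at most $n^2h^q/2$. Thus $EV\ge2c_3nh$, where $c_3$ does not depend on $A$, and so $\Pr(V\ge c_3nh)\ge c$ for every $\sigma\in G$. By averaging, there is a fixed matching for which $G'=\{\sigma\in G:V\ge c_3nh\}$ satisfies $\Pr(G')\ge c\Pr(G)$. Take $A\ge4/c_3$, so that $V\ge4nb$ on $G'$.

*Step 2: the Gram matrix.* For matched pairs $(y,y')$ and $(z,z')$,

$$
2\langle\Psi(y)-\Psi(y'),\Psi(z)-\Psi(z')\rangle=|y-z'|+|y'-z|-|y-z|-|y'-z'|.
$$

This is always $O(h)$. It is a mixed second difference of the norm, whose Hessian at $x$ is $O(1/|x|)$, so it is $O(h^{3/2})$ when $|y-z|\ge\sqrt h$. At most $Cn\sqrt h$ grid points lie within $\sqrt h$ of $y$. The absolute row sums of the Gram matrix of the $v_l$ are therefore at most $Cnh^{3/2}$. On $G'$, its largest eigenvalue $\lambda$ satisfies $\lambda\le C\sqrt h\,V$.

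*Step 3: entering the gap.* Give the matched pairs independent uniform labels in $[0,1]$. Let $H_\theta$ be generated by the pairs with label at most $\theta$. A uniform element of $H_\theta$ exchanges the pairs independently with probability $\theta/2$. The shuffled vector is $T'=\bar T+\sum_l\beta_lv_l$, where $\bar T=ET'$ and the $\beta_l$ are independent, centered and bounded by 1, with variance $\tau=(\theta/2)(1-\theta/2)$.

Let $\sigma\in G'$. The quantity $E\|T'\|^2=\|\bar T\|^2+\tau V$ is continuous in $\theta$. It is at most $na$ at $\theta=0$ and at least $nb$ at $\theta=1$. Choose $\theta$ so that it equals $n(a+b)/2$. Then $\|\bar T\|^2\le nb$ and $\tau V\le nb$. Bounding the linear, off-diagonal and diagonal parts of $\|T'\|^2$ separately, and using $nb\ge c$, we get

$$
\operatorname{Var}\|T'\|^2\le C\big(\tau\lambda\|\bar T\|^2+\tau^2\lambda V+\tau hV\big)\le C\sqrt b\,(nb)^2.
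$$

By Chebyshev's inequality, $\|T'\|^2/n\in(a,b)$ except with probability $C\eta^{-2}\sqrt b$. Lemma 1, applied to $G'$, completes the proof. ∎

For the next lemma, order each grid along a space-filling curve that is Hölder continuous with exponent $1/d$ or $1/q$, such as Hilbert's curve. By concavity, the diameters of any $k$ disjoint consecutive blocks of a subset of $\mathcal Y$ sum to at most $Ck^{1-1/q}$. The same holds for $\mathcal X$ with $d$.

**Lemma 5.** *Let $S\subset\mathcal Y$ have $M\ge2$ points, let $\alpha=\lfloor M/2\rfloor/M$, and let $1\le B\le2M$. There is a random $S'\subset S$ of size $\alpha M$ whose density with respect to a uniform subset of that size is at most $e^{CB}$, and for which $Z=\sum_{S'}\Psi-\alpha\sum_S\Psi$ satisfies*
$$
EZ=0,\qquad E\|Z\|^2\le CMB^{-1/q}.
$$

**Proof.** Let $k=\lfloor B/400\rfloor$. If $k\le1$, a uniform subset suffices. Otherwise cut $S$ into consecutive blocks $S_1,\dots,S_k$ of sizes $\ell_g\in\{\ell,\ell+1\}$, where $\ell=\lfloor M/k\rfloor\ge200$.

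For $1\le g<k$, independently round $\alpha(\ell_1+\dots+\ell_g)$ to an adjacent integer without bias, and add a uniform integer from $[-\sqrt\ell,\sqrt\ell]$. Let $U_g$ be the total change, and set $U_0=U_k=0$. The $U_g$ are centered and bounded by $2\sqrt\ell$. For $1\le g<k$ their atoms are at most $\ell^{-1/2}$. From $S_g$ draw a uniform subset of size $\nu_g=\alpha\ell_g+U_g-U_{g-1}$, which is an integer in $[0,\ell_g]$. Each point is included with probability $\alpha$, so $EZ=0$.

Let $P_N$ be the binomial$(N,\alpha)$ mass function. By Stirling's formula, the density of $S'$ is at most

$$
\ell^{-(k-1)/2}\,\frac{P_M(\alpha M)}{\prod_gP_{\ell_g}(\nu_g)}\le\ell^{-(k-1)/2}\,CM^{-1/2}(C\sqrt\ell)^k\le e^{CB}.
$$

Let $\bar\Psi_g$ be the mean of $\Psi$ on $S_g$. Then $Z$ equals $\sum_{g<k}U_g(\bar\Psi_g-\bar\Psi_{g+1})$ plus the conditionally centered sampling errors within the blocks. All these terms are orthogonal, so

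$$
E\|Z\|^2\le C\ell\sum_{g<k}\operatorname{diam}(S_g\cup S_{g+1})\le C\ell k^{1-1/q}\le CMB^{-1/q}.\qquad∎
$$

**Proof of Theorem 3.** The lower bound in (a) is (9). For the first inequality in (b), apply (11) with $k=\lfloor c_0n\rfloor$ and a large constant multiple of $t$. A shuffled uniform pairing is still uniform.

For the other two bounds, assume by symmetry that $d\le q$. Let $2\le N\le n$. Take $\beta=1$ if $d=q$, and fix $\beta\in(1,q/d)$ otherwise. Halve the ordered grid $\mathcal X$ recursively into consecutive blocks, down to single points. We attach to each block $v$ a set $S_v\subset\mathcal Y$ of the same size, starting with $\mathcal Y$ at the root. At depth $l$, split $S_v$ between the two children by Lemma 5 with $B_l=N2^{-\beta l}\le2|S_v|$, or uniformly if $B_l<1$. This defines a law $Q$ on pairings.

Uniform splits throughout would produce the uniform law. Hence the logarithm of the density of $Q$ is at most

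$$
C\sum_{l:\,B_l\ge1}2^lB_l\le CN(\log N)^\iota.
$$

Let $\bar\Phi_{v'}$ and $\bar\Phi_{v''}$ be the means of $\Phi$ on the children of $v$, and let $Z_v$ be the error of the split at $v$. Telescoping gives $T=\sum_v(\bar\Phi_{v'}-\bar\Phi_{v''})\otimes Z_v$. The summands are martingale differences, and $\|\bar\Phi_{v'}-\bar\Phi_{v''}\|^2\le\operatorname{diam}v$. The diameters at depth $l$ sum to at most $C2^{l(1-1/d)}$, and the blocks being split there have at most $2n2^{-l}$ points. Therefore

$$
E_QW\le C\sum_{l\ge0}2^{-l/d}\min(1,B_l^{-1/q})\le CN^{-1/m}(\log N)^\iota.
$$

Markov's inequality under $Q$ and the density bound give

$$
\Pr\{W\le CN^{-1/m}(\log N)^\iota\}\ge\tfrac12\exp\{-CN(\log N)^\iota\}.
$$

The choice $N=n$ completes (a). For large $t$, the choice $N=c\,t/(\log t)^\iota$ with small $c$ completes (b). For bounded $t$, (b) follows from (6). ∎

**Proof of Theorem 1.** For the upper bounds we may assume that $r$ is large. For a small constant $c_4$, put $t=c_4r^{m/(m+1)}$ in (a) and $t=c_4\psi(r)$ in (b). In either case, taking $c_4$ small ensures

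$$
t/\epsilon(t)\le c_0c_1r/4.\tag{14}
$$

Suppose that two consecutive null values of $W$ have ratio at least $r$. Let $b$ be the dyadic number for which the larger lies in $[b,2b)$. Then $G^+(b/2,b)$, $G^-(b/2,b)$ and $G^-(2b/r,b)$ all occur. By Lemma 4, the dyadic $b\ge t$ and the dyadic $b\le e^{-t}$ together contribute probability at most $Ce^{-ct}$.

There remain $O(t)$ dyadic values $b\in(e^{-t},t)$. Fix one for which $G=G^-(2b/r,b)$ is nonempty, and put $k=\lfloor c_0nb/t\rfloor\le c_0n$. We first check that $k\ge t$. By (9),

$$
nb/t\ge c\,(r/t)\,n^{1-1/m}(\log n)^\iota.
$$

In (b), the right side tends to infinity with $n$, so $k\ge t$ for $n\ge n_1$. In (a), it is at least $A\,t^{1/m}n^{1-1/m}$, where $A$ can be made arbitrarily large by decreasing $c_4$. Since $nb/t<n$, this forces $t\le n$. Hence $nb/t\ge At$, and again $k\ge t$.

Given $\sigma\in G$, choose $j$ with $W_j\le2b/r\le b/4$ and apply the $k$-shuffle. By (10), the new value is at least $b$ with probability at most $2e^{-cnb/k}\le2e^{-ct}$. By (14) and $k\ge c_0nb/(2t)$, we have $c_1k\,\epsilon(t)\ge2nb/r$. So by (11) the new value is at most $2b/r$ with probability at most $2e^{-ct}$. Lemma 1 gives $\Pr(G)\le Ce^{-ct}$. Summing over $b$ proves both upper bounds.

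For the lower bound, the two scores are independent. Take $t=\max\{2,\psi(r)\}$, so that $r\epsilon(t)\le Ct$. By Theorem 3(b), for large $n$,

$$
\Pr(\Gamma_{\mathcal I}\ge r)\ge\Pr\{W\le C\epsilon(t)\}\,\Pr\{W\ge Cr\epsilon(t)\}\ge e^{-t}\Pr(W\ge C't).
$$

The sum in (3) has bounded coefficients and variance at least $cn$. It is asymptotically normal by the combinatorial central limit theorem [10]. Hence the last probability is at least $e^{-Ct}$ for $n\ge n_1$. ∎

**Proof of Theorem 2.** Let $1+\eta'=\sqrt{1+\eta}$, and let $b$ range over the integer powers of $1+\eta'$. A consecutive ratio of at least $1+\eta$, with larger value in $[b,(1+\eta')b)$, implies both events $G^\pm(b/(1+\eta'),b)$. Sum the first bound of Lemma 4 over $b\ge c/\delta$ and the second over $b\le C\delta$. The total is at most $C_\eta\sqrt\delta$.

Under the additional assumptions the null $W_j$ are i.i.d. By [6], their law converges to that of a summable nonnegative combination of independent $\chi_1^2$ variables. The combination is nonzero by (3), so it charges every open interval in $(0,\infty)$. With probability tending to one, each of the finitely many remaining intervals $(b/(1+\eta'),b)$ therefore contains some $W_j$. Letting $\delta\to0$ completes the proof. ∎

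**Proof of Theorem 4.** If $\rho>\max(r,\Gamma_{\mathcal D})$ and $\Gamma_{\mathcal I}<r$, the unique largest ratio separates $\mathcal D$ from $\mathcal I$. So (2) follows from (1). It now suffices to show that $\rho/\Gamma_{\mathcal D}\to\infty$ in probability, and then to let $r\to\infty$ in (2). By (6), $\max_{\mathcal I}\hat\omega_j=O_P(\log p/n)$.

In case (a), the empirical ranks converge in sample mean distance to the population ranks [6, Theorem 2.1]. Thus $\hat\omega_j\to\omega_j$, and $\omega_j>0$ under dependence [6]. Hence $\Gamma_{\mathcal D}=O_P(1)$ and $\rho\to\infty$.

In case (b), let $\mathsf C_j$ be the copula of $(X_j,Y)$ and $\hat{\mathsf C}_j$ its empirical version. Then

$$
\hat V(X_j,Y)=\frac4{n^2}\sum_{k,l=1}^n\{\hat{\mathsf C}_j(k/n,l/n)-kl/n^2\}^2,
$$

and the population value is $4\iint\{\mathsf C_j(u,v)-uv\}^2\,du\,dv$. Let $\delta_j$ be the uniform error of the bivariate empirical distribution function. Copulas are Lipschitz, so $|\hat{\mathsf C}_j-\mathsf C_j|\le3\delta_j$ on the grid. The triangle inequality in $L^2$ gives $|\hat\omega_j^{1/2}-\omega_j^{1/2}|\le C(\delta_j+1/n)$. Kiefer's inequality [13], $\Pr(\delta_j>z)\le Ce^{-nz^2}$, then yields

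$$
\max_{j\in\mathcal D}|\hat\omega_j^{1/2}-\omega_j^{1/2}|=O_P\big(\sqrt{\log p/n}\big)=o_P(\omega_{\min}^{1/2}).
$$

Therefore $\Gamma_{\mathcal D}/\rho=O_P\{\omega_{\max}\log p/(n\omega_{\min}^2)\}=o_P(1)$. ∎
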